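# Sharp Contact Complexity of Common-Covariance Certificates for Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadigohari showed that the minimum-trace common covariance of the unrestricted Brownian kernel ladder family on $n$ points is determined by at most $n(n+1)/2+1$ kernels. We determine how far this bound can be lowered. At every depth $L\ge2$, and for all sufficiently large $n$, the worst-case number of kernels is exactly $n(n+1)/2$. The obstruction persists under approximation. At depth two, a lower certificate of relative accuracy $\varepsilon$ requires $\Theta(\min\{n/\varepsilon,n^2\})$ kernels in the worst case, uniformly over $0<\varepsilon\le1/2$. Both lower bounds allow arbitrary ladders in the certificate, so they apply to every active-set method, even with exact global separation. The exact example reduces the Brownian recursion to cut matrices and recovers a sample from a prescribed optimal covariance. The approximate example rests on the extremisers of the sharp Khintchine inequality.

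## 1 Introduction and Main Results

### 1.1 The certificate-size problem

Brownian kernel ladders (BKLs) are hierarchies of reproducing kernel Hilbert spaces (RKHSs) obtained by repeatedly averaging Brownian pullback kernels [2]. Depth two is closely related to the model of Follain and Bach [3]. For a sample $\mathbf x=(x_1,\dots,x_n)$, let $\mathscr K_L(\mathbf x)$ be the closure of the set of depth-$L$ Gram matrices. For a family $\mathcal F$ of positive semidefinite matrices, put
$$\tau(\mathcal F)=\min\{\operatorname{tr}N:\ N\succeq0,\ N\succeq K\text{ for all }K\in\mathcal F\},\qquad \tau_L(\mathbf x)=\tau(\mathscr K_L(\mathbf x)).$$

Mohammadigohari [1] uses $\tau_L$ to control Gaussian complexity and approximation widths. The certification scheme of [1] bounds $\tau_L$ from below by $\tau(\mathcal F)$ for a growing finite active family $\mathcal F$. Its sparse contact theorem guarantees an exact family of size at most $d_n+1$, where $d_n=n(n+1)/2$.

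That guarantee holds for every compact covariance family. The BKL family is much more special: it is generated by a single linear Gram matrix, and one of its kernels can have full rank. Far smaller certificates are therefore conceivable. We study the *contact complexity*
$$\mathsf m_L(n,\varepsilon)=\max_{\mathbf x}\ \min\bigl\{|\mathcal F|:\ \mathcal F\subset\mathscr K_L(\mathbf x),\ \tau(\mathcal F)\ge(1-\varepsilon)\tau_L(\mathbf x)\bigr\},$$
where $\mathbf x$ ranges over $n$-point Euclidean samples of any dimension.

### 1.2 Main contributions

**R1: the exact contact number.** Theorem 3.4 gives
$$\mathsf m_L(n,0)=\frac{n(n+1)}2\qquad(L\ge2,\ n\ge n_0(L)).$$
Thus the bound of [1] can be lowered by exactly one.

**R2: the accuracy–size law.** Theorem 4.5 gives
$$\mathsf m_2(n,\varepsilon)\asymp\min\{n/\varepsilon,\ n^2\}\qquad(0<\varepsilon\le\tfrac12),$$
with absolute constants. Quadratically many kernels are already necessary at relative accuracy $1/n$. The upper estimate holds at every depth.

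**R3: identification of the extremal kernels.** Proposition 3.3 reduces global domination at any depth to explicit rank-one constraints, on an open set of samples and covariances. Lemma 4.2 locates all nearly extremal even traces on an antipodal sign design. These reductions make the lower bounds valid for the unrestricted family.

### 1.3 Relation to previous work

The count $d_n$ comes from John's theorem [4]. Its sharpness for arbitrary convex bodies is classical [5, 6], but those constructions choose the body freely. Here only the sample can be chosen, and the body is produced by an infinite nonlinear recursion. We know of no earlier superlinear lower bound for BKL certificates.

By [1], $\sqrt{\tau_L}$ is a two-summing norm. Tomczak-Jaegermann proved that $n$ vectors compute such a norm up to a constant [7]; see also [8]. Our upper estimate is an elementary quantitative form of this principle, included for comparison. Spectral sparsification of a decomposition of the identity uses $O(n/\varepsilon^2)$ vectors [9]. Sparsity lower bounds of order $1/\varepsilon$ are standard for quadratic objectives on a simplex [10, 11].

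Three further ingredients are borrowed. The two adjacent layers of cuts in Section 3 are the roots of a hypermetric inequality [12]. Section 4 uses the stable form [14] of Szarek's inequality [13]. Its matrix estimates follow the walk-counting method of Füredi and Komlós [15]; related bounds without logarithmic losses appear in [16, 17].

### 1.4 Organization

Section 2 recalls the framework and proves the upper bounds. Sections 3 and 4 treat exact and approximate certificates. Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Covariance Families and Finite Certificates

### 2.1 Notation and conventions

The Euclidean norm is $|\cdot|$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $E(K)=\{K^{1/2}v:|v|\le1\}$. Scalar functions act on vectors coordinatewise. The letters $c,C$ denote positive absolute constants that may change between occurrences.

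### 2.2 Brownian trace bodies

Let $k^{\mathrm B}(s,t)=\frac12(|s|+|t|-|s-t|)$ and $\mathbf B(u)=[k^{\mathrm B}(u_i,u_j)]_{ij}$. Then
$$E(\mathbf B(u))=\Bigl\{g(u):\ g\text{ locally absolutely continuous},\ g(0)=0,\ \textstyle\int g'^2\le1\Bigr\}.$$
The first level of a ladder is the linear RKHS. Each subsequent kernel is a probability average of $k^{\mathrm B}(f(x),f(x'))$ over unit-norm functions $f$ of the preceding level.

Let $\mathcal A_\ell$ be the closed union of the ellipsoids $E(K)$, $K\in\mathscr K_\ell$, and let $h_\ell$ be its support function. In particular, $\mathcal A_1=E(G)$ for the linear Gram matrix $G$. We use the following facts from [1].

**Dirac reduction** ([1, Theorems 2.1 and 4.1], with homogeneity). We have
$$h_{\ell+1}(z)^2=\max_{K\in\mathscr K_{\ell+1}}z^\top Kz=\max_{u\in\mathcal A_\ell}z^\top\mathbf B(u)z,\tag{1}$$
and $E(\mathbf B(u))\subset\mathcal A_{\ell+1}$ for $u\in\mathcal A_\ell$.

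**Finite duality** ([1, Section 3.1]). For finite nonempty $\mathcal F$,
$$\tau(\mathcal F)=\max\Bigl\{\sum_{K\in\mathcal F}\langle Z_K,K\rangle:\ Z_K\succeq0,\ \sum_KZ_K=I\Bigr\}.\tag{2}$$

**Finite contact** ([1, Theorem 7.1]). For an optimal $N_*$, there are finitely many $K_j\in\mathscr K_L$ and vectors $z_j$ with
$$\sum_jz_jz_j^\top=I,\qquad K_jz_j=N_*z_j.\tag{3}$$

### 2.3 Universal upper bounds

We first record a standard reformulation of (2).

**Lemma 2.1 (Square-root duality).** For finite nonempty $\mathcal F$,
$$\sqrt{\tau(\mathcal F)}=\max\ \operatorname{tr}(\mathbb E\,aa^\top)^{1/2},$$
where $a$ ranges over finitely supported random vectors in $\bigcup_{K\in\mathcal F}E(K)$.

*Proof.* If $a=a_j$ with probability $\rho_j$, the objective is the nuclear norm of the matrix with columns $\sqrt{\rho_j}a_j$. For feasible $N$, this matrix equals $N^{1/2}V$ with $\|V\|_F\le1$. The objective is therefore at most $\sqrt{\operatorname{tr}N}$.

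Conversely, split an optimiser of (2) into terms $z_jz_j^\top$ with associated kernels $K_j$. Put $\beta_j=z_j^\top K_jz_j$ and discard zero values. Take $a_j=K_jz_j/\sqrt{\beta_j}$ and $\rho_j=\beta_j/\tau(\mathcal F)$. Pairing with the contraction whose columns are $z_j$ gives the value $\sqrt{\tau(\mathcal F)}$. ∎

**Proposition 2.2 (Upper bounds).** For every $L\ge2$ and $0<\varepsilon<1$,
$$\mathsf m_L(n,0)\le d_n,\qquad \mathsf m_L(n,\varepsilon)\le\lceil n/\varepsilon\rceil.$$

*Proof.* Carathéodory's theorem reduces the first identity in (3) to at most $d_n$ rescaled terms. The contact equations survive, so the dual value remains $\operatorname{tr}N_*$.

For the second bound, sample $m$ indices independently with probabilities $|z_j|^2/n$. Let $\mathcal F$ consist of the sampled kernels, let $u_i$ be the normalised sampled vectors, and put $S=\frac nm\sum_iu_iu_i^\top$. Then $\mathbb ES=I$ and $\mathbb ES^2=\beta I$, where $\beta=1+(n-1)/m$. The scalar inequality
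$$\sqrt x\ge\tfrac32\beta^{-1/2}x-\tfrac12\beta^{-3/2}x^2\qquad(x\ge0)$$
gives $\mathbb ES^{1/2}\succeq\beta^{-1/2}I$.

Apply Lemma 2.1 to the vectors $N_*u_i/(u_i^\top N_*u_i)^{1/2}$, with weights proportional to $u_i^\top N_*u_i$. This yields
$$\operatorname{tr}(N_*S^{1/2})\le\|N_*S^{1/2}\|_*\le\sqrt{\tau(\mathcal F)\operatorname{tr}(N_*S)}.$$
Expectation and Cauchy–Schwarz give $\mathbb E\tau(\mathcal F)\ge\tau_L/\beta\ge(1-n/m)\tau_L$. ∎

## 3 Exact Certificates at Every Depth

Fix $L\ge2$, put $\vartheta=2^{1-L}$, and let $n$ be large. Asymptotic notation in this section and Appendix A may depend on $L$.

### 3.1 Reduction to cuts

Add an index $0$ for the origin. Extend traces by $u_0=0$ and multipliers by $z_0=-\sum_{i\ge1}z_i$, and write $z(T)=\sum_{i\in T}z_i$. For $\mu>0$, define
$$G_\mu=I_n+\mu^{-1}\mathbf 1\mathbf 1^\top,\qquad q_\mu(j)=\frac{j(n+\mu-j)}{n+\mu},\qquad \Xi_\mu(z)=\frac{n+\mu}4\,z^\top G_\mu z.$$
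Thus $\mathbf 1_A^\top G_\mu^{-1}\mathbf 1_A=q_\mu(|A|)$. The notation $G\approx G'$ means $(1-n^{-2})G'\preceq G\preceq(1+n^{-2})G'$.

For a sample with Gram matrix $G\succ0$ and nonempty $A\subset[n]$, put
$$t_\ell(A)=(\mathbf 1_A^\top G^{-1}\mathbf 1_A)^{-2^{-\ell}},\qquad B_A=t_L(A)^2\,\mathbf 1_A\mathbf 1_A^\top.$$
Since $\mathbf B(t\mathbf 1_A)=t\mathbf 1_A\mathbf 1_A^\top$ for $t\ge0$, induction gives $t_\ell(A)\mathbf 1_A\in\mathcal A_\ell$. Hence every common covariance dominates every $B_A$.

**Lemma 3.1 (Cuts attain the support function).** Let $1\le\mu\le n/2$ and $G\approx G_\mu$. If $z(A)=1$ and $\Xi_\mu(z)\le1+1/(200n)$, then $h_\ell(z)=t_\ell(A)$ for all $\ell\ge2$.

**Lemma 3.2 (Two layers of contacts).** There are $\nu=\sqrt n+o(1)$, an integer $k=(n+\nu)/2+O(1)$, and $\mu$ with $0\le\mu-\nu=O(1)$, such that:

1. The maximum $\lambda$ of $q_\nu(j)q_\mu(j)^{-\vartheta}$ over $j\in[n]$ is attained at both $k$ and $k+1$.
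2. The matrices $\mathbf 1_A\mathbf 1_A^\top$ with $|A|\in\{k,k+1\}$ span the symmetric matrices, and $G_\nu^2$ is a combination of them with all coefficients positive.

**Proposition 3.3 (Exact cut reduction).** With these parameters, suppose that $G\approx G_\mu$, $N\approx\lambda G_\nu$, and $N\succeq B_A$ for every $A$. Then $N$ dominates $\mathscr K_L(\mathbf x)$. Moreover, every $z$ with $h_L(z)^2=z^\top Nz$ is a multiple of some $N^{-1}\mathbf 1_A$.

These three statements are proved in Appendix A.

### 3.2 Prescribing the optimal covariance

The constraints $N\succeq B_A$ are linear in $G^{-1}$ once $N$ is fixed. We can therefore choose the covariance first and solve for the sample.

**Theorem 3.4 (Exact contact number).** For every $L\ge2$ and all $n\ge n_0(L)$, we have $\mathsf m_L(n,0)=n(n+1)/2$.

*Proof.* Only the lower bound remains. For $N$ near $N_0=\lambda G_\nu$, consider the linear program over symmetric matrices $Q$:
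$$\text{minimise }\langle N^2,Q\rangle\quad\text{subject to}\quad \mathbf 1_A^\top Q\mathbf 1_A\ge b_A(N):=(\mathbf 1_A^\top N^{-1}\mathbf 1_A)^{1/\vartheta}\quad\text{for all }A.$$
At $N=N_0$, the matrix $G_\mu^{-1}$ is feasible, with equality on the layers $k,k+1$.

We first locate the optimisers as $N\to N_0$ with $n$ fixed. By Lemma 3.2, $N^2=\sum c_A(N)\mathbf 1_A\mathbf 1_A^\top$ over those two layers, with coefficients converging to positive limits. The program is feasible and bounded below, so it has an optimiser $Q$. Comparison with a feasible matrix $(1+o(1))G_\mu^{-1}$ gives
$$\sum_{|A|\in\{k,k+1\}}c_A(N)\bigl(\mathbf 1_A^\top Q\mathbf 1_A-b_A(N)\bigr)=o(1).$$
Each summand is nonnegative. The spanning property therefore implies $Q\to G_\mu^{-1}$.

The matrices $\mathbf 1_A\mathbf 1_A^\top$ generate only finitely many proper subspaces. Squaring is a homeomorphism of the positive definite cone, so we may choose $N$ arbitrarily close to $N_0$ with $N^2$ outside all of them. Take a sample with Gram matrix $G=Q^{-1}$. Its linear constraints say precisely that $B_A\preceq N$, so Proposition 3.3 applies.

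We next check that $N$ is optimal for this sample. Linear programming duality gives $N^2=\sum\gamma_A\mathbf 1_A\mathbf 1_A^\top$, with $\gamma_A\ge0$ supported on tight constraints. For these sets, $z_A=N^{-1}\mathbf 1_A$ satisfies $B_Az_A=Nz_A$, and $\sum\gamma_Az_Az_A^\top=I$. Every common covariance $N'$ therefore satisfies
$$\operatorname{tr}N'\ge\sum_A\gamma_Az_A^\top B_Az_A=\operatorname{tr}N.$$

Finally, suppose that a finite $\mathcal F\subset\mathscr K_L(\mathbf x)$ has $\tau(\mathcal F)=\operatorname{tr}N$. An optimiser of (2) satisfies $(N-K)Z_K=0$. By Proposition 3.3, the subspace $\ker(N-K)$ lies in a finite union of lines, so it has dimension at most one. Thus each $NZ_KN$ is a multiple of a single matrix $\mathbf 1_A\mathbf 1_A^\top$. These matrices sum to $N^2$, and our choice of $N$ forces $|\mathcal F|\ge d_n$. ∎

## 4 Approximate Certificates at Depth Two

The genericity argument above gives no useful tolerance. A different sample is needed to obtain one.

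### 4.1 Antipodal sign designs

Let $X\in\{\pm1\}^{r\times d}$ have rows $\xi_p$ and rank $d$. Use the $2r$ sample points $\pm\xi_p/\sqrt2$.

Every depth-two Gram matrix commutes with the antipodal swap, so it splits into an even and an odd block. Compressions and direct sums of feasible covariances are feasible, which gives
$$\tau(\mathcal F)=\tau(\mathcal F^{\rm ev})+\tau(\mathcal F^{\rm odd}).\tag{4}$$
It suffices to find a deficit in the even block.

Since $k^{\mathrm B}(s,t)+k^{\mathrm B}(s,-t)=\min\{|s|,|t|\}$, the even blocks are exactly the probability averages of
$$\mathbf B(v_w),\qquad v_w=(|\langle w,\xi_p\rangle|)_{p\le r},\qquad |w|^2=\tfrac12.$$
For each of the $M=\binom d2$ pairs $e=\{i,j\}$, let $s_e=(\xi_{pi}\xi_{pj})_{p\le r}$. The directions $w=(\pm e_i\pm e_j)/2$ give the indicator vectors $v_w=(\mathbf 1\pm s_e)/2$.

Put $\iota=\mathbf 1/\sqrt r$ and $S_0=M^{-1}\sum_es_es_e^\top$. Let $\Gamma$ have zero diagonal and off-diagonal entries $\langle s_e,s_f\rangle^2-r$. Then
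$$\langle s_es_e^\top-I,\ s_fs_f^\top-I\rangle=\bigl(r(r-1)I+\Gamma\bigr)_{ef}.\tag{5}$$

**Lemma 4.1 (Regular sign designs).** For each $0<\eta\le1/100$ there is $c_\eta>0$ with the following property. If $r\le c_\eta M$ and $d\le c_\eta r$, then some $X$ satisfies:

- (a) $\|X^\top X/r-I\|\le\eta$, and $w\mapsto r^{-1}\sum_p|\langle w,\xi_p\rangle|-\mathbb E|\langle w,\xi\rangle|$ is $\eta$-Lipschitz, where $\xi$ is uniform on $\{\pm1\}^d$;
- (b) $\|S_0-I\|\le\eta$;
- (c) $\|\Gamma\|\le Cr\sqrt M$ and $r+\|\Gamma\|\le\eta^2r^2$;
- (d) $\sum_e\langle s_e,\iota\rangle^4\le30M$.

### 4.2 Rigidity and the sparsity deficit

Fix such a design, with $\eta$ a sufficiently small absolute constant. Let $P=I-\iota\iota^\top$, and write $\bar a$ for the mean of the coordinates of $a$. Put
$$\|a\|_r=|a|/\sqrt r,\qquad \delta(a)=1-\|2Pa\|_r^2.$$

**Lemma 4.2 (One pair per kernel).** For every even block $K$ there is a pair $e(K)$ such that each $a\in E(K)$ satisfies $\delta(a)\ge0$ and
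$$\min_\pm\|2Pa\pm Ps_{e(K)}\|_r\le C\delta(a),\qquad \bar s_{e(K)}^{\,2}\le C\delta(a),\qquad |\bar a|\le\tfrac12+C\sqrt{\delta(a)}.$$

Thus even a full-rank kernel supplies only one nearly extremal direction. The linear dependence on $\delta(a)$ in the first estimate is essential below.

**Lemma 4.3 (Sparsity deficit).** There is an absolute constant $\kappa_0$ with the following property. Let $r\le m\le M/\kappa_0$, and let $a$ be a finitely supported random vector in the ellipsoids of at most $m$ even blocks. Put $\Sigma=\mathbb E(2Pa)(2Pa)^\top$. Then
$$D:=2(r-\operatorname{tr}\Sigma^{1/2})=\|\Sigma^{1/2}-I\|_F^2+r\,\mathbb E\delta(a)\ \ge\ \frac{r^2}{2M}.$$

Lemmas 4.1–4.3 are proved in Appendix B.

### 4.3 The accuracy–size law

**Proposition 4.4 (A deficit of order $n/m$).** There is an absolute $c_1>0$ such that, whenever $n\le m\le c_1n^2$, some $n$-point sample satisfies
$$\tau(\mathcal F)<(1-c_1n/m)\,\tau_2(\mathbf x)\qquad\text{for all }\mathcal F\subset\mathscr K_2(\mathbf x)\text{ with }|\mathcal F|\le m.$$

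*Proof.* Take $r=\lfloor n/2\rfloor$, adding the origin to the sample if $n$ is odd. Let $\kappa=\max\{\kappa_0,c_\eta^{-1}\}$, and choose the least $d$ with $M\ge\kappa m$. For small $c_1$, Lemma 4.1 applies, $M\le2\kappa m$, and $r^2/M$ exceeds any prescribed absolute constant.

Let $\tau^{\rm ev}$ be the value of the full even family. The uniform law on the vectors $(\mathbf 1\pm s_e)/2$ has second moment $(\mathbf 1\mathbf 1^\top+S_0)/4$. The largest eigenvalue of $\mathbf 1\mathbf 1^\top+S_0$ is at least $r$, and its other eigenvalues dominate the corresponding eigenvalues of $S_0$. By (5), (b) and (c),
$$2(r-\operatorname{tr}S_0^{1/2})=\|S_0^{1/2}-I\|_F^2\le\frac{\|S_0-I\|_F^2}{(1+\sqrt{1-\eta})^2}\le0.26\,\frac{r^2}M.$$
Lemma 2.1 therefore gives
$$2\sqrt{\tau^{\rm ev}}\ge r+\sqrt r-0.13\,r^2/M-2.\tag{6}$$

Now let $a$ be optimal in Lemma 2.1 for $\mathcal F^{\rm ev}$. Split $a=Pa+\bar a\mathbf 1$. The nuclear-norm triangle inequality and Lemma 4.2 yield
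$$2\sqrt{\tau(\mathcal F^{\rm ev})}\le\operatorname{tr}\Sigma^{1/2}+2\sqrt{r\,\mathbb E\bar a^2}\le r+\sqrt r-D/2+C\sqrt D.\tag{7}$$
By Lemma 4.3, the right side of (6) exceeds that of (7) by at least $0.1\,r^2/M$. Hence (4) gives $\tau_2-\tau(\mathcal F)\ge cr^3/M$.

By (a), every depth-two Gram matrix has trace at most $n$. Thus $nI$ is feasible and $\tau_2\le n^2$. The claim follows after decreasing $c_1$. ∎

**Theorem 4.5 (Accuracy–size law).** For all $n\ge1$ and $0<\varepsilon\le1/2$,
$$c\min\{n/\varepsilon,\ n^2\}\le\mathsf m_2(n,\varepsilon)\le\min\{\lceil n/\varepsilon\rceil,\ d_n\}.$$

*Proof.* The upper bound is Proposition 2.2. For the lower bound we may assume $n\ge1/c_1$, since $\mathsf m_2\ge1$. If $\varepsilon\le c_1$, apply Proposition 4.4 with $m=\lfloor c_1\min\{n/\varepsilon,n^2\}\rfloor$.

If $\varepsilon>c_1$, use the sample constructed for $m=n$. It has $\tau_2\ge cn^2$ by (6), whereas $\tau(\mathcal F)\le\sum_{K\in\mathcal F}\operatorname{tr}K\le n|\mathcal F|$. Thus $|\mathcal F|\ge cn$, which suffices. ∎

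## 5 Discussion, Limitations, and Open Problems

**Exact conclusions.** Brownian structure gives no worst-case saving over the Carathéodory count, at any fixed depth and for large $n$. The same holds for the multiplier formulation in [1]. A finitely supported law with second moment at most $I$ satisfies $\int h_L^2\le\tau(\mathcal F)$, where $\mathcal F$ contains one maximiser in (1) for each antipodal class of atoms. An optimal symmetric law can therefore require $n(n+1)$ atoms.

**Computational conclusions.** Any method whose lower certificate is an active value $\tau(\mathcal F)$ must, in the worst case, hold $\Omega(\min\{n/\varepsilon,n^2\})$ kernels. If it starts from a bounded family and adds one kernel per iteration, as the exchange scheme of [1] does, it needs that many iterations. Better witnesses and the deletion of old constraints cannot help. The bounds do not concern certificates of a different form, such as symbolic ones.

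**Open problems.** The approximate lower bound is proved only at depth two, because the splitting (4) relies on the oddness of linear functions. We do not know whether the same law holds at every fixed depth. The exact contact number for small $n$ also remains undetermined.

## Appendix A. Proofs for Exact Certificates

### A.1 Two weighted estimates

Give the indices masses $\omega_0=\mu$ and $\omega_i=1$ for $i\ge1$, and put $\sigma^2=(n+\mu)/4$. Then
$$z^\top G_\mu z=\sum_{i=0}^n\frac{z_i^2}{\omega_i},\qquad \|u\|_\mu^2:=u^\top G_\mu^{-1}u=\frac1{n+\mu}\sum_{0\le i<j\le n}\omega_i\omega_j(u_i-u_j)^2.$$
Suppose $z(A)=1$, and let $\epsilon_i$ be $1$ on $A$ and $-1$ elsewhere. Expanding the square gives
$$\Xi_\mu(z)-1=\sum_{i=0}^n\frac{\omega_i}{n+\mu}\Bigl(\frac{(n+\mu)\epsilon_iz_i}{2\omega_i}-1\Bigr)^2.\tag{8}$$
By homogeneity, $z(T)^2\le\Xi_\mu(z)$ for all $z$ and $T$.

Put $Z(t)=z(\{i\ge0:u_i>t\})$. The Brownian layer-cake formula reads $z^\top\mathbf B(u)z=\int_{\mathbb R}Z^2$. Also $\int|Z|=\langle z,\phi(u)\rangle$, where $\phi(x)=\int_0^x\operatorname{sgn}Z$. Since $\phi$ is a contraction, $\|\phi(u)\|_\mu\le\|u\|_\mu$. Hence
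$$z^\top\mathbf B(u)z\le\max|Z|\cdot\sqrt{\Xi_\mu(z)}\,\|u\|_\mu/\sigma.$$

Let $R_\ell=\max_{u\in\mathcal A_\ell}\|u\|_\mu/\sigma$. The last inequality and (1) give $R_{\ell+1}^2\le R_\ell$. If $G\approx G_\mu$, then $R_1\le(1+2n^{-2})t_1(A)$ for every nonempty $A$, because $q_\mu\le\sigma^2$. Induction now gives, for every such $A$,
$$z^\top\mathbf B(u)z\le(1+2n^{-2})\max|Z|\cdot\sqrt{\Xi_\mu(z)}\ t_\ell(A)\qquad(u\in\mathcal A_\ell).\tag{9}$$

### A.2 Proof of Lemma 3.1

The vector $\zeta=G^{-1}\mathbf 1_A/(\mathbf 1_A^\top G^{-1}\mathbf 1_A)$ minimises $y^\top Gy$ subject to $y(A)=1$. Hence $h_1(\zeta)=t_1(A)$ and, for large $n$, $\Xi_\mu(\zeta)\le1+1/(100n)$.

Let $y\in\{z,\zeta\}$. By (8), each $\epsilon_iy_i$ lies between $7/8$ and $9/8$ times $2\omega_i/(n+\mu)$. In particular,
$$\epsilon_iy_i\ge1/n,\qquad 2/3\le\zeta_i/y_i\le3/2\qquad(0\le i\le n).$$

Fix $u\in\mathcal A_\ell$. If no threshold set $T=\{u>t\}$ equals $A$ or its complement, then $|y(T)|\le1-1/n$ for all $t$. In this case (9) gives $y^\top\mathbf B(u)y\le t_\ell(A)$.

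Otherwise, after possibly replacing $u$ by $-u$, every threshold set is a subset or a superset of $A$. For such a set, both $x=y(T)$ and $1-x$ are sums of numbers $|y_i|$ over sets depending only on $T$ and $A$. Therefore
$$\zeta(T)\ge\max\{\tfrac23x,\ 1-\tfrac32(1-x)\}\ge x^2.$$
Integration over the thresholds gives $y^\top\mathbf B(u)y\le\langle\zeta,u\rangle\le h_\ell(\zeta)$.

We have shown that $h_{\ell+1}(y)^2\le\max\{t_\ell(A),h_\ell(\zeta)\}$. Induction with $y=\zeta$, followed by the choice $y=z$, gives $h_\ell(z)\le t_\ell(A)$ for $\ell\ge2$. The trace $t_\ell(A)\mathbf 1_A$ attains equality. ∎

### A.3 Proof of Lemma 3.2

Take $k=\lfloor(n+\sqrt n)/2\rfloor-2$. Let $C_j$ be the average of $\mathbf 1_A\mathbf 1_A^\top$ over $|A|=j$. Its eigenvalues are $j^2/n$ on $\mathbf 1$ and $j(n-j)/(n(n-1))$ on $\mathbf 1^\perp$.

The two eigenvalues of $C_k+C_{k+1}$ have ratio $n+2\sqrt n+O(1)$. Define $\nu>0$ by equating this ratio to $(1+n/\nu)^2$. Then $G_\nu^2$ is a positive multiple of $C_k+C_{k+1}$, and $\nu=\sqrt n+O(n^{-1/2})$.

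For $\mu\ge\nu$, the function $\Phi=\log q_\nu-\vartheta\log q_\mu$ has derivative
$$\Phi'(j)=\frac{1-\vartheta}j-\frac1{n+\nu-j}+\frac\vartheta{n+\mu-j},$$
which decreases on $[1,n]$. At $\mu=\nu$, the difference $\Phi(k+1)-\Phi(k)$ is positive and $O(n^{-2})$. Its derivative in $\mu$ is at most $-\vartheta/n^2$ while $\mu\le k$. It therefore vanishes at some $\mu=\nu+O(1)$. Concavity proves assertion 1.

For the spanning claim, suppose that a symmetric $H$ has $H[A]:=\mathbf 1_A^\top H\mathbf 1_A=0$ on both layers. For distinct $i,j,l$ and a $(k-1)$-set $T$ avoiding them,
$$0=H[T\cup\{i,j\}]-H[T\cup\{i,l\}]-H[T\cup\{j\}]+H[T\cup\{l\}]=2(H_{ij}-H_{il}).$$
Thus all off-diagonal entries equal some $\beta$. Comparing $T\cup\{j\}$ with $T\cup\{l\}$ shows that all diagonal entries equal some $\alpha$. Finally, $\alpha+(k-1)\beta=\alpha+k\beta=0$, so $H=0$. ∎

### A.4 Proof of Proposition 3.3

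Suppose $z\ne0$ and $h_L(z)^2\ge z^\top Nz$. Rescale $z$ so that $\max_T|z(T)|=z(A)=1$ for some $A\subset[n]$.

For a set $A_0$ of size $k$, we have $\lambda=(1+O(n^{-2}))\,t_{L-1}(A_0)(n+\nu)/4$. Applying (9) with $A_0$ gives
$$\Xi_\nu(z)^2\le(1+O(n^{-2}))\,\Xi_\mu(z).\tag{10}$$
Directly from the definitions,
$$\Xi_\mu(z)=\frac{n+\mu}{n+\nu}\,\Xi_\nu(z)-\frac{(n+\mu)(\mu-\nu)}{4\mu\nu}\,z_0^2.\tag{11}$$

Dropping the last term and using (10) gives $1\le\Xi_\nu(z)\le1+O(1/n)$. The term $i=0$ of (8), with $\nu$ in place of $\mu$, then gives $|z_0|=(1+o(1))\,2\nu/n$. The subtracted term in (11) is consequently $(\mu-\nu)/n+o(1/n)$. Thus $\Xi_\mu(z)=\Xi_\nu(z)+o(1/n)$, and (10) improves both quantities to $1+o(1/n)$.

Lemma 3.1 now applies and gives
$$h_L(z)^2=z^\top B_Az\le z^\top Nz.$$
Strict violation is therefore impossible. Equality forces $(N-B_A)z=0$, so $z$ is a multiple of $N^{-1}\mathbf 1_A$. ∎

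## Appendix B. Proofs for Approximate Certificates

### B.1 A matrix estimate

**Lemma B.1.** Let $j\in\{1,2\}$ and $n_1^j\le n_2^2$, with $n_1$ sufficiently large. Let $\xi_{ip}$, $(i,p)\in[n_1]\times[n_2]$, be independent uniform signs. Index a matrix $H$ by the $j$-subsets of $[n_1]$, with zero diagonal and
$$H_{ef}=\sum_{\pi\subset[n_2],\,|\pi|=2}\ \prod_{p\in\pi}\Bigl(\prod_{i\in e}\xi_{ip}\prod_{i\in f}\xi_{ip}\Bigr)\qquad(e\ne f).$$
Then $\|H\|\le Cn_1^{j/2}n_2$ with probability at least $9/10$.

*Proof.* Put $k=2\lceil\log n_1\rceil$. The moment $\mathbb E\operatorname{tr}H^k$ counts sequences $F_0,\dots,F_{2k}=F_0$ with the following properties. They alternate between $j$-subsets of $[n_1]$ and pairs in $[n_2]$, and $F_{2t}\ne F_{2t+2}$. Step $t$ uses every bipartite edge between $F_{t-1}$ and $F_t$, and each edge is used an even number of times. There are $4jk$ uses in total.

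Let $v_1,v_2$ count the distinct vertices on the two sides. Since $F_{2t}\ne F_{2t+2}$, each visited vertex of $[n_2]$ is visited at least twice. Hence $v_2\le k$.

Call an edge *open* when it has been used exactly once. The arrival at a vertex of $F_t$ is *new* if that vertex has not appeared before. It is *regular* if all its edges to $F_{t-1}$ are open, and *exceptional* in the remaining cases.

New arrivals account for $2(v_1-j)+jv_2=:2jk-s$ first uses. If there are $s'$ other first uses, then $2s-2s'$ uses are third or later. Thus $s\ge0$, and at most $2s$ arrivals are exceptional.

A regular arrival can be specified by an open edge at the least vertex $x$ of $F_{t-1}$. Call step $t$ *ambiguous* if it has a regular arrival and $x$ has more than two open edges. We claim that at most $8s$ steps are ambiguous.

Fix $x$, and let $o_l$ be its number of open edges just after its $l$th visit. Then $o_1\le2$. Each departure from $x$ and each arrival at $x$ uses the same number $b\le2$ of its edges. A departure raises the count by at most $b$, or by at most $b-2$ if it closes an edge. A regular arrival lowers it by $b$, and an exceptional arrival raises it by at most $b$.

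Consequently, the potential $(o_l-2)_+$ starts at zero and gains at most four per exceptional arrival. Each ambiguous departure requires positive potential and consumes at least one unit. Summing over $x$ proves the claim.

There are at most $3^{4k}$ assignments of arrival types, and each determines $v_1,v_2,s$. At most $18s$ arrivals are exceptional or belong to ambiguous steps. For a fixed assignment, the number of sequences is therefore at most
$$2^{4k}(4k)^{18s}n_1^{v_1}n_2^{v_2}\le2^{4k}(4k)^{18s}\,n_1^{j-s/2}\,(n_1^{j/2}n_2)^k.$$
Here we used $v_2\le k$ and $n_2\ge n_1^{j/2}$. For large $n_1$, $(4k)^{18}\le\sqrt{n_1}$. Thus $\mathbb E\operatorname{tr}H^k\le6^{4k}n_1^j(n_1^{j/2}n_2)^k$, and Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 4.1

Choose $X$ uniformly at random. For small $c_\eta$, the hypotheses force $d$ and $r$ to be large. We exhibit five events, each of probability at least $9/10$.

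Lemma B.1 with $(j,n_1,n_2)=(1,r,d)$ gives $\|S_0-I\|\le C\sqrt{r/M}$, which proves (b). With $(j,n_1,n_2)=(2,d,r)$ it gives $\|\Gamma\|\le Cdr$, which proves (c). Property (d) follows from $\mathbb E\langle s_e,\iota\rangle^4\le3$ and Markov's inequality.

The standard estimates $\mathbb E\|X^\top X/r-I\|\le C\sqrt{d/r}$ and $\mathbb E\|X\|\le C\sqrt r$, valid for $d\le r$, follow from [18, Theorem 5.39]. The former gives the first part of (a).

For its second part, set $\operatorname{sgn}0=1$. Differentiation along segments bounds the Lipschitz constant by
$$\sup_{w,\,|h|=1}\Bigl|\frac1r\sum_p\operatorname{sgn}\langle w,\xi_p\rangle\,\langle h,\xi_p\rangle-\mathbb E\operatorname{sgn}\langle w,\xi\rangle\,\langle h,\xi\rangle\Bigr|.$$
Symmetrise and condition on $X$. By Sauer's lemma, there are at most $(er/d)^d$ sign patterns. At the cost of a factor two, restrict $h$ to a $\frac12$-net of size at most $5^d$. The subgaussian maximal inequality bounds the expectation by
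$$C\,\mathbb E\|X\|\,\sqrt{d\log(er/d)}\,/\,r.$$
This is at most $\eta/10$ when $d/r$ is small enough. ∎

### B.3 Proof of Lemma 4.2

We use the robust Khintchine inequality of De, Diakonikolas and Servedio [14], rescaled as follows. There is an absolute $c_0>0$ such that, for $d\ge2$ and $|w|^2=1/2$,
$$\mathbb E|\langle w,\xi\rangle|\ge\tfrac12+c_0|w-w^*|,$$
where $w^*$ is a nearest vector of the form $(\pm e_i\pm e_j)/2$, $i\ne j$. All constants below are independent of $\eta$ once it is small enough.

**Single Brownian kernels.** Put $t=|w-w^*|$, $v=v_w$ and $v^*=v_{w^*}=(\mathbf 1\pm s_e)/2$. Property (a) gives
$$\|v\|_r^2\le\|v^*\|_r^2+2\eta t,\qquad \bar v\ge\overline{v^*}+(c_0-\eta)t,\qquad \overline{v^*}\ge\tfrac14,\qquad \|v-v^*\|_r\le2t.$$
Hence $\|Pv\|_r^2\le\|Pv^*\|_r^2-ct\le\frac14-ct$.

Let $a=g(v)\in E(\mathbf B(v))$. Write $J_+$ and $J_-$ for the integrals of $g'^2$ above and below $\bar v$. Cauchy–Schwarz gives
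$$(g(v_p)-g(\bar v))^2\le J_+(v_p-\bar v)_++J_-(v_p-\bar v)_-.$$
The positive and negative parts have the same mean, which is at most $\frac12\|Pv\|_r$. Thus $\|Pa\|_r^2\le\frac12\|Pv\|_r$, and so $\delta(a)\ge ct$.

Put $\alpha=g(1)$ and $\beta=1-|\alpha|$. The function $g'-\alpha\mathbf 1_{[0,1]}$ has squared $L^2$ norm at most $1-\alpha^2\le2\beta$. Since $g(v^*)=\alpha v^*$,
$$\|a-\alpha v^*\|_r\le2t+2\sqrt{\beta t}\le6t+\beta/4.$$
It follows that
$$\tfrac12(1-\delta(a))\le\|Pa\|_r\le\tfrac12(1-\beta)+6t+\beta/4.$$
Therefore $\beta\le C\delta(a)$ and $\min_\pm\|a\pm v^*\|_r\le C\delta(a)$. This gives the first required estimate with the pair $e$.

For any pair, the first estimate implies the second, because $\bar s_e^{\,2}=1-\|Ps_e\|_r^2$. The third now follows from $\overline{v^*}=(1\pm\bar s_e)/2$.

**Mixtures.** By (a) and (c), $\|Ps_e\|_r^2\ge1-\eta^2$ and $|\langle Ps_e,Ps_f\rangle|\le2\eta r$ for $e\ne f$. In particular, the points of $\mathcal V=\{\pm Ps_e\}$ are at mutual distance at least one in $\|\cdot\|_r$.

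Comparison of support functions shows that each $a\in E(K)$ is a finite convex combination $\mathbb Ea_\theta$ of vectors already treated. Put $b=2Pa$, $b_\theta=2Pa_\theta$ and $\delta=\delta(a)$. Then
$$\delta=\mathbb E\delta(a_\theta)+\mathbb E\|b_\theta-b\|_r^2.$$
This gives $\delta\ge0$, and Jensen's inequality gives the bound on $|\bar a|$.

Choose $y_\theta\in\mathcal V$ within $C\delta(a_\theta)$ of $b_\theta$. Then $\mathbb E\|y_\theta-b\|_r^2\le C\delta$. If $y\in\mathcal V$ is nearest to $b$, every other point of $\mathcal V$ is at distance at least $1/2$ from $b$. Hence $\Pr(y_\theta\ne y)\le C\delta$, and averaging gives $\|b-y\|_r\le C\delta$.

**Uniqueness of the pair.** Suppose that $a,a'\in E(K)$ have $\delta(a),\delta(a')\le\delta_0$, and that their points $y,y'$ belong to different pairs. By the parallelogram law, one vector $a''=(a\pm a')/\sqrt2$ lies in $E(K)$. Near-orthogonality gives $\delta(a'')\le C(\delta_0+\eta)$.

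Thus $(y\pm y')/\sqrt2$ is within $C(\delta_0+\eta)$ of $\mathcal V$. However, its normalised inner product with each point of $\mathcal V$ is at most $(1+2\eta)/\sqrt2$. This is a contradiction for small absolute $\delta_0$ and $\eta$.

One pair therefore serves all $a\in E(K)$ with $\delta(a)\le\delta_0$. For the remaining vectors, any pair serves after increasing $C$ to $2/\delta_0$. ∎

### B.4 Proof of Lemma 4.3

The two expressions for $D$ agree because $\operatorname{tr}\Sigma=r-r\,\mathbb E\delta(a)$. Also $D\ge1$, since $\Sigma\iota=0$.

Assign to each value of $a$ a block whose ellipsoid contains it. Let $e$ be the resulting random pair and $p$ its probability vector. The support $\mathcal E$ of $p$ has size at most $m$. Put $s=s_e$, $b=2Pa$ and $y=b-Ps$. After changing signs of $a$, Lemma 4.2 gives
$$\sqrt r\,\mathbb E|y|\le CD,\qquad r\,\mathbb E\bar s^2\le CD.\tag{12}$$

**The weights are spread out.** Let $S=\mathbb Ess^\top$ and $R=\Sigma^{1/2}-I$. Since $\Sigma-I=2R+R^2$, we have $\|\Sigma-I\|_F\le3D$. By (12),
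$$\|PSP-\Sigma\|_F\le CD,\qquad \|S\|\le\|PSP\|+\iota^\top S\iota\le CD.$$
The matrix $S-PSP$ has rank at most two and norm at most $\|S\|$. Hence $\|S-I\|_F\le CD$. Equation (5) and property (c) give
$$|p|\le CD/r.\tag{13}$$

**A test matrix.** Put $W=\sum_{f\in\mathcal E}s_fs_f^\top$ and $Y=W-|\mathcal E|I$. Property (b) gives $\|W\|\le1.01M$. Properties (c) and (d) give
$$s^\top Ws\le rm+r^2+\|\Gamma\|\sqrt m\le C\kappa_0^{-1/2}rM,\qquad \iota^\top W\iota\le\sqrt{30mM}.$$
Since $W^2\preceq\|W\|W$, it follows that
$$|Ws|\le C\kappa_0^{-1/4}M\sqrt r,\qquad |W\iota|\le C\kappa_0^{-1/4}M.$$

Now $b-s=y-\iota\iota^\top s$ and $W\succeq0$. Therefore, by (12),
$$\langle W,\Sigma\rangle\ge\langle W,S\rangle+2\,\mathbb Es^\top Wy-2\,\iota^\top SW\iota\ge\langle W,S\rangle-C\kappa_0^{-1/4}MD.$$
By (5), $\langle W,S\rangle-r|\mathcal E|=r(r-1)+\mathbf 1_{\mathcal E}^\top\Gamma p$. By (13), the last term has absolute value at most $C\kappa_0^{-1/2}MD$. Using $\operatorname{tr}\Sigma\le r$, we obtain
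$$\langle Y,\Sigma-I\rangle\ge r(r-1)-C\kappa_0^{-1/4}MD.$$

On the other hand, (5) gives $\|Y\|_F\le\frac32r\sqrt m$, and $Y\preceq1.01M\,I$. Thus
$$\langle Y,\Sigma-I\rangle=2\langle Y,R\rangle+\langle Y,R^2\rangle\le3r\sqrt{mD}+1.01MD.$$
If $D<r^2/(2M)$, the last two displays imply $r(r-1)\le(0.505+C\kappa_0^{-1/4})\,r^2$. Since $r$ is large, this is impossible for a sufficiently large $\kappa_0$. ∎
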